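\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\x{{\bf x}}
\def\z{{\bf z}}
\def\n{{\bf n}}
\def\s{{\bf s}}
\def\T{{\mathcal T}}
\def\A{{\mathcal A}}
\def\N{{\mathcal N}}
\def\e{\epsilon}

\title{\textbf{Converse Theorems for Deep Networks:\\ a Sharp Limit on the Smoothness of the Constituents}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For deep Gaussian networks whose centers are $1/m$ apart, Mhaskar and Poggio matched the rate of approximation $m^{-\gamma}$ with smoothness $\gamma$ of the constituent functions of the target. Their converse theorem assumes that the error is small at every hidden node. This paper studies what remains true when only the error at the output is known. For a tree of depth $L\ge2$ and networks with uniformly bounded constituents, any rate with $\gamma>2L$ forces the target to be, on every cube, a composition of functions of H\"older smoothness $2^{1/L}$. This exponent is sharp. We construct an infinitely differentiable target that is approximated faster than every power of $1/m$ and has no representation with smoother constituents. More generally, exponents $s_v>1$ at the nodes can be guaranteed if and only if their product along every path is at most $2$.
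\end{abstract}

\section{Introduction}\label{intsect}

A standard explanation for the success of deep networks is that many targets are compositions of smooth functions of few variables. A network with the same graph can approximate these constituents one at a time, at a rate that does not depend on the total number of inputs \cite{MLP,MP}. In approximation theory, a direct theorem of this kind calls for a converse, which deduces the assumed smoothness from the rate.

For shallow Gaussian networks, Mhaskar \cite{M04,M05} obtained converse theorems by measuring complexity through the minimal separation of the centers. Inverse theorems for shallow ReLU networks have appeared recently \cite{LMSX}. Mhaskar and Poggio \cite[Theorem~4.2]{MP} carried the Gaussian theory over to deep networks; see also \cite{MP20}. They note that a function need not determine its constituents. They therefore treat the target as a list of constituents and add up the errors made at the individual nodes. The hypothesis of their converse theorem thus refers to a decomposition given in advance, and to quantities that cannot be observed at the output. This leaves two questions:
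\begin{itemize}
\item if the outputs of deep networks converge quickly to a function, must that function be compositional?
\item if so, how smooth can its constituents be taken?
\end{itemize}

The other results known to us address different aspects of the problem. Gribonval, Kutyniok, Nielsen and Voigtlaender \cite{GKNV} prove inverse estimates for ReLU networks of bounded depth. These concern the smoothness of the target itself, and lose a factor proportional to the depth. Dahmen \cite{D} defines classes of functions by their approximability by controlled compositions. Farhoodi, Filom, Jones and Kording \cite{FFJK} describe analytic functions computed on a tree by partial differential equations.

In this paper we answer both questions for trees and all sufficiently fast rates. The target is compositional, but the smoothness that can be guaranteed for its constituents stops at $2^{1/L}$, where $L$ is the depth. For the binary tree with eight inputs in \cite{MP}, this is $2^{1/3}\approx1.26$, however fast the algebraic rate. The positive half of the result rests on a regularity theorem that does not involve networks: a $C^2$ limit of compositions of continuous functions is a composition of $C^{2^{1/L}}$ functions. The negative half is an explicit example with two inequivalent decompositions, between which the networks alternate as $m$ grows.

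In Section~\ref{compsect}, we state the regularity theorem and describe the example. Section~\ref{shallowsect} records the two properties of shallow Gaussian networks that we use. The results on deep networks are stated in Section~\ref{deepsect}, and the proofs are in Section~\ref{pfsect}. Section~\ref{conclsect} lists what remains open.

\section{Compositional functions}\label{compsect}

This section relates the smoothness of a compositional function to that of its constituents. Sub-section~\ref{treesect} gives the positive result, and Sub-section~\ref{exsect} shows that it cannot be improved.

We write $\|\cdot\|$ for the uniform norm and $|\cdot|$ for the Euclidean norm. If $s=k+\alpha$ with an integer $k\ge0$ and $0<\alpha\le1$, then $C^s$ consists of the functions with bounded derivatives up to order $k$, those of order $k$ being H\"older continuous with exponent $\alpha$. In particular, $C^2$ requires only a Lipschitz gradient. Cubes are closed and bounded, and $Q_0\Subset Q$ means that $Q_0$ lies in the interior of $Q$. The constants in $\lesssim$ and $\sim$ may depend on the fixed data of a statement, but not on running variables such as $m$, $j$, $\delta$ or the point of evaluation.

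\subsection{Smoothness of the constituents}\label{treesect}

Let $\T$ be a finite tree whose edges are directed towards one node, the sink. Each source node $v$ reads its own block of $d(v)\ge2$ coordinates, and these blocks partition the coordinates of $\RR^q$. Every other node $v$ reads the outputs of its $d(v)\ge2$ children. Given continuous \emph{constituents} $h_v:\RR^{d(v)}\to\RR$, the output of the sink is a function on $\RR^q$, which we call a \emph{$\T$--function}. A \emph{path} always runs from a source to the sink. The \emph{depth} $L$ is the largest number of nodes on a path, and we assume $L\ge2$. The full binary tree has $q=2^L$ inputs.

A \emph{profile} is a family $\s=(s_v)$ of numbers $s_v>1$, one for each node. We put
$$
\Pi(\s)=\max_{\text{paths }p}\ \prod_{v\in p}s_v .
$$
A function has an \emph{$\s$--representation} on a cube if it agrees there with a $\T$--function whose constituents $h_v$ are compactly supported and belong to $C^{s_v}$. Only bounded sets of arguments occur on a cube, so the condition on the supports is no restriction.

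\begin{theorem}\label{regtheo}
Let $1<\kappa\le2$, and let $Q_0\Subset Q$ be cubes in $\RR^q$. Suppose that $f\in C^\kappa(Q)$ is a uniform limit on $Q$ of $\T$--functions. Then $f$ has an $\s$--representation on $Q_0$ for every profile with $\Pi(\s)\le\kappa$.
\end{theorem}

Nothing beyond continuity is assumed about the constituents of the approximating functions. The proof changes the scale in which the output of each node is measured. Making a curve smooth by slowing it down near its singular points is a classical device; see Laczkovich and Preiss \cite{LP} and Duda and Zaj\'\i\v cek \cite{DZ}. Here, a change of scale that improves a node damages its child, and both have to be controlled.

\subsection{An example}\label{exsect}

Fix a path $v_1,\dots,v_n$, where $v_1$ is a source and $v_n$ is the sink, so that $n\ge2$. The construction has three ingredients.

\medskip\noindent\textit{Bumps.} For $1<\kappa\le2$, in any dimension, let
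$$
B_\kappa(\x)=\exp\Big(1-\frac1{1-|\x|^\kappa}\Big)\quad\text{if }|\x|<1,\qquad B_\kappa(\x)=0\quad\text{otherwise}.
$$
Then $B_\kappa\in C^\kappa$, the function $B=B_2$ is infinitely differentiable, and $1-B_\kappa(\x)^2\sim|\x|^\kappa$ near $0$.

\medskip\noindent\textit{Flat changes of scale.} Let $\chi_+$ be an increasing, infinitely differentiable homeomorphism of $\RR$ that is the identity outside $[1/2,3/2]$ and satisfies
$$
\chi_+(1+\sigma)=1+\operatorname{sgn}(\sigma)e^{-1/|\sigma|},\qquad 0<|\sigma|\le1/4 .
$$
Put $\chi_-(\tau)=-\chi_+(-\tau)$ and $\chi=\chi_+\circ\chi_-=\chi_-\circ\chi_+$.

\medskip\noindent\textit{Small folds.} Let $N_0=5$ and $N_j=\exp(N_{j-1})$. Choose $\lambda\in C^\infty(\RR)$ supported in $[4/3,5/3]$, with $\|\lambda\|\le1/6$ and $\min\lambda'<-1$. For $j\ge1$, put
$$
J_j=(-1)^j\Big[1+\frac1{N_j},\,1+\frac2{N_j}\Big],\qquad
\lambda_j(t)=\frac{(-1)^j}{N_j}\,\lambda\big(N_j((-1)^jt-1)\big),
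$$
and define
\begin{equation}\label{hdef}
h(t,y)=t+y\sum_{j\ge1}\lambda_j(t).
\end{equation}
The intervals $\pm J_j$ are pairwise disjoint. For $|y|\le2$, the map $h(\cdot,y)$ sends each $J_j$ into itself and is the identity elsewhere. The map $h(\cdot,1)$ fails to be injective on each $J_j$, and hence on every neighborhood of $1$ or of $-1$.

\medskip
We now assemble the function. Every source other than $v_1$ evaluates $B$, and every remaining node off the path returns its first argument. For $2\le\ell\le n$, choose a child of $v_\ell$ other than $v_{\ell-1}$, and call its output $y_\ell$. Thus $y_\ell=B(\z_\ell)\in[0,1]$ for some block $\z_\ell$ of inputs. Let $\x$ be the block read by $v_1$, let ${\bf e}$ be its first coordinate vector, and put $U(\x)=2B(\x-3{\bf e})-2B(\x+3{\bf e})$. Define
\begin{equation}\label{fdef}
g_1=\chi(U(\x))\pm B_\kappa(\x),\qquad g_\ell=h(g_{\ell-1},y_\ell)\quad(2\le\ell\le n),\qquad f_\kappa=g_n^2 .
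\end{equation}
This is a $\T$--function, with the constituent $h^2$ at the sink. It does not depend on the sign in \eqref{fdef}, because $g_n=\pm B_\kappa(\x)$ when $|\x|\le1$.

\begin{theorem}\label{extheo}
{\rm (a)} The function $f_2$ is infinitely differentiable, and $f_\kappa\in C^\kappa(\RR^q)$ for $1<\kappa\le2$.\\
{\rm (b)} If $f_\kappa$ has an $\s$--representation on $[-5,5]^q$, then $s_{v_1}\cdots s_{v_n}\le\kappa$.
\end{theorem}

In any representation, the top of the middle bump must reach one of the two levels at which the folds accumulate. This forces a vanishing derivative at every node of the path. The number $2$ enters as the order of a non--degenerate extremum, as it does in Glaeser's example \cite{G} of a smooth function whose square root is not twice continuously differentiable. The ambiguity of the sign has a discrete counterpart in the ambiguity of walks on a word that contains a palindrome \cite{PH}.

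\section{Shallow networks}\label{shallowsect}

For an integer $m\ge1$, let $\N_m(\RR^d)$ be the set of all finite sums
$$
G(\x)=\sum_ja_j\exp(-|\x-\x_j|^2),\qquad a_j\in\RR,\qquad |\x_i-\x_j|\ge1/m\ \text{ for } i\ne j .
$$

\begin{prop}\label{gaussprop}
Let $k\ge1$ be an integer.\\
{\rm (a)} If $H\in C^k(\RR^d)$ is supported in a fixed cube, there is $G\in\N_m(\RR^d)$ with $\|H-G\|\lesssim m^{-k}\|H\|_{C^k}$.\\
{\rm (b)} Every $G\in\N_m(\RR^d)$ satisfies $\|G\|_{C^k}\lesssim m^k\|G\|$.
\end{prop}

Part (a) is a case of \cite[Theorem~3.2]{MP}, which comes from \cite{M04}. Inequalities like (b) are due to Mhaskar \cite{M05}, and their sharpness is studied in \cite{RRV}. We include short proofs, since we need (b) with no restriction on the number or the location of the centers.

\section{Deep networks}\label{deepsect}

In Sub-section~\ref{classsect}, we define approximation classes through the error at the output. The converse theorems are stated in Sub-section~\ref{convsect}.

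\subsection{Approximation classes}\label{classsect}

Let $\T\N_{m,M}$ be the set of $\T$--functions with constituents $G_v\in\N_m(\RR^{d(v)})$ such that $\|G_v\|\le M$. For $\gamma>0$, let $\A_\gamma$ consist of the functions $f:\RR^q\to\RR$ for which, with some $M$,
\begin{equation}\label{classdef}
\sup_{m\ge1}\ m^\gamma\inf_{G\in\T\N_{m,M}}\|f-G\|<\infty .
\end{equation}
By \cite[Theorem~4.2(a)]{MP} and the estimate \eqref{propagation} below, $\A_\gamma$ contains every $\T$--function with compactly supported $C^\gamma$ constituents when $\gamma\ge1$.

A uniform bound on the constituents is automatic under the hypothesis of the converse theorem \cite[Theorem~4.2(b)]{MP}. Some such bound is necessary, since a node can otherwise evade the separation condition at its parent by magnifying its own output. Indeed, for compactly supported continuous $H$, Poisson summation gives
$$
\limsup_{R\to\infty}\ \sup_{\z\in\RR^d}\Big|H(\z/R)-\pi^{-d/2}m^{-d}\sum_{\n\in\ZZ^d}H\big(\n/(mR)\big)e^{-|\z-\n/m|^2}\Big|\lesssim e^{-\pi^2m^2}\|H\|,
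$$
whatever the smoothness of $H$ (cf.\ \cite{MS}).

\subsection{Converse theorems}\label{convsect}

We begin with the smoothness of the target. The loss of a factor $L$ is analogous to the one in \cite{GKNV}.

\begin{theorem}\label{targettheo}
{\rm (a)} If $0<\kappa<\gamma/L$, then $\A_\gamma\subset C^\kappa(\RR^q)$.\\
{\rm (b)} If $\kappa>\gamma/L$, then some $f\in\A_\gamma$ is not in $C^\kappa$ on any neighborhood of the origin.
\end{theorem}

Thus a rate with $\gamma<L$ does not guarantee even Lipschitz constituents. The main theorem describes what faster rates guarantee.

\begin{theorem}\label{maintheo}
Let $\s$ be a profile.\\
{\rm (a)} If $\Pi(\s)\le2$ and $\gamma>L\,\Pi(\s)$, then every $f\in\A_\gamma$ has an $\s$--representation on every cube.\\
{\rm (b)} If $\Pi(\s)>2$, there is an infinitely differentiable $\T$--function that belongs to $\A_\gamma$ for all $\gamma>0$ and has no $\s$--representation on $[-5,5]^q$.

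In particular, let $\gamma>2L$ and $s>1$. Every $f\in\A_\gamma$ is, on every cube, a $\T$--function with constituents in $C^s$ if and only if
\begin{equation}\label{sharp}
s\le2^{1/L}.
\end{equation}
\end{theorem}

One function serves in (b) for all $s>2^{1/L}$, namely $f_2$ built on a longest path. The classes $\mathcal W_{s,d}$ of \cite{MP} contain the compactly supported $C^s$ functions, and their members are locally in $C^{s'}$ for all $s'<s$. Hence the criterion \eqref{sharp} is unchanged if $C^s$ is replaced by $\mathcal W_{s,d(v)}$.

There is no conflict with \cite[Theorem~4.2(b)]{MP}. The theorem shows that the node by node hypothesis of that result cannot be replaced by \eqref{classdef}, and identifies the conclusion that survives.

\section{Proofs}\label{pfsect}

\subsection{Theorem~\ref{regtheo}}

We use two classical facts about H\"older spaces (see \cite{N} and \cite[Chapter~V]{S}).
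\begin{itemize}
\item[(F1)] Let $1<\kappa\le2$, and let $u$ be continuous on a cube $Q$. If $|u(\x+\z)-2u(\x)+u(\x-\z)|\lesssim|\z|^\kappa$ whenever $\x\pm\z\in Q$, then $u\in C^\kappa(Q_1)$ for every $Q_1\Subset Q$.
\item[(F2)] Let $1<b<2$. Suppose that a function on a product of compact intervals is in $C^b$ in each variable separately, with uniformly bounded norms. Then it extends to a compactly supported function in $C^b(\RR^d)$.
\end{itemize}
On the whole space, (F2) is Bernstein's theorem on separate H\"older regularity. A box is reduced to that case by the reflection $H(-t)=3H(t)-2H(2t)$ across each face, followed by a cutoff. Variables that range over a single point are ignored.

\begin{lemma}\label{holderlemma}
Let $0<\theta\le\alpha\le1$, and let $R\ge0$ be a Lipschitz function on a subset of a Euclidean space. Let $V$ be a bounded map from $\{R>0\}$ to a normed space such that, for some $c>0$,
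$$
\|V(z')-V(z)\|\lesssim\big(|z'-z|/R(z)\big)^\alpha\qquad\text{when }|z'-z|\le cR(z).
$$
Then $R^\theta V$, taken to be $0$ where $R=0$, is H\"older continuous with exponent $\theta$. Its H\"older constant depends only on the constants in the hypotheses.
\end{lemma}

\noindent\textit{Proof.} Decrease $c$ so that $c\le1$ and $c\operatorname{Lip}(R)\le1/2$, and put $\rho=|z'-z|$. If $\rho\ge cR(z)$, then $R(z),R(z')\lesssim\rho$, so both values of $R^\theta V$ are $O(\rho^\theta)$. Otherwise $R(z')\sim R(z)$, and the two values differ by $O\big(R(z)^{\theta-1}\rho+R(z)^{\theta-\alpha}\rho^\alpha\big)=O(\rho^\theta)$. \qed

The next lemma treats one edge of the tree.

\begin{lemma}\label{factorlemma}
Let $a,b>1$ with $\kappa=ab\le2$. Let $Q_0\Subset Q$ be cubes, $E$ a Banach space, and $F\in C^\kappa(Q;E)$. Suppose that $\Gamma_n\circ p_n\to F$ uniformly, where $p_n:Q\to\RR$ and $\Gamma_n:\RR\to E$ are continuous. Then
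$$
F=\Gamma\circ g\ \text{ on }Q_0,\qquad\text{with }g\in C^a(Q_0),\quad\Gamma\in C^b(g(Q_0);E).
$$
Moreover, $g$ is a uniform limit on $Q_0$ of functions of the form $\phi\circ p_n$ with continuous $\phi:\RR\to\RR$.
\end{lemma}

\noindent\textit{Proof.} Put $\alpha=\kappa-1$.

\smallskip\noindent\textit{Step 1: parametrization by arc length.} Choose positive $\e_n\to0$ with $\|F-\Gamma_n\circ p_n\|\le\e_n$, and put $\delta_n=\sqrt{\e_n}$. Fix a large $n$, and let $t_0=\min p_n$. As long as it exists, let $t_{i+1}$ be the first $t\in(t_i,\max p_n]$ with $\|\Gamma_n(t)-\Gamma_n(t_i)\|_E=\delta_n$. By uniform continuity, there are finitely many such points.

Let $\phi_n$ take the value $i\delta_n$ at $t_i$, be linear between these points, and be constant beyond the extreme ones. Put $u_n=\phi_n\circ p_n$. If $i(\x)$ is the largest $i$ with $t_i\le p_n(\x)$, then
$$
|u_n(\x)-i(\x)\delta_n|\le\delta_n,\qquad\|F(\x)-\Gamma_n(t_{i(\x)})\|_E\le\delta_n+\e_n .
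$$
Hence $\|F(\x)-F(\x')\|_E\le|u_n(\x)-u_n(\x')|+o(1)$.

Let $\operatorname{len}(\x,\x')$ be the length of the curve traced by $F$ along the segment from $\x$ to $\x'$. It is $O(|\x-\x'|)$. If $i(\x)<i(\x')$, then along this segment $p_n$ first reaches the levels $t_{i(\x)+1},\dots,t_{i(\x')}$ in that order. So
$$
\operatorname{len}(\x,\x')\ge\big(i(\x')-i(\x)-1\big)(\delta_n-2\e_n),
$$
and therefore $|u_n(\x)-u_n(\x')|\le\operatorname{len}(\x,\x')+o(1)$. Both $o(1)$ terms are uniform in $\x,\x'$. Each $u_n$ is continuous with minimum $0$, so the sequence is bounded and equicontinuous. A subsequence converges uniformly to a function $u$ with
\begin{equation}\label{sandwich}
\|F(\x)-F(\x')\|_E\le|u(\x)-u(\x')|\le\operatorname{len}(\x,\x').
\end{equation}
In particular, $F=\Gamma_*\circ u$ for a $1$--Lipschitz curve $\Gamma_*:u(Q)\to E$.

\smallskip\noindent\textit{Step 2: smoothness of $u$.} Let $\x\pm\z\in Q$, and put $\Delta_1=u(\x+\z)-u(\x)$ and $\Delta_2=u(\x)-u(\x-\z)$. By \eqref{sandwich} and Taylor's formula,
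$$
\max(|\Delta_1|,|\Delta_2|)\le\|DF(\x)\z\|_E+O(|\z|^\kappa),\qquad|\Delta_1+\Delta_2|\ge2\|DF(\x)\z\|_E-O(|\z|^\kappa).
$$
For real numbers, $|\Delta_1-\Delta_2|=2\max(|\Delta_1|,|\Delta_2|)-|\Delta_1+\Delta_2|$. Thus $|\Delta_1-\Delta_2|\lesssim|\z|^\kappa$. Fix $Q_1$ with $Q_0\Subset Q_1\Subset Q$. By (F1), $u\in C^\kappa(Q_1)$.

\smallskip\noindent\textit{Step 3: the scale on which $\Gamma_*$ is regular.} For $\x\in Q_0$, let $\mu=|\nabla u(\x)|$ and $r(\x)=c_1\mu^{\kappa/\alpha}$, where $c_1>0$ is a small constant. If $\mu>0$, let $\nu=\nabla u(\x)/\mu$ and consider the segment $\x+\tau\nu$, $|\tau|\le2c_1\mu^{1/\alpha}$. For small enough $c_1$, independent of $\x$, it lies in $Q_1$ and $\partial_\nu u\ge\mu/2$ on it. So $u$ maps it diffeomorphically onto an interval containing $I_\x=[u(\x)-r(\x),u(\x)+r(\x)]$.

On $I_\x$ we have $\Gamma_*'=\partial_\nu F/\partial_\nu u$ and $\|\Gamma_*'\|_E\le1$. Two levels $t,t'\in I_\x$ correspond to points of the segment at distance at most $2|t'-t|/\mu$. Consequently,
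$$
\|\Gamma_*'(t')-\Gamma_*'(t)\|_E\lesssim\mu^{-1}\big(|t'-t|/\mu\big)^\alpha\sim\big(|t'-t|/r(\x)\big)^\alpha .
$$
Define the bounded $1$--Lipschitz function
$$
w(t)=\max_{\x\in Q_0}\big(r(\x)-|t-u(\x)|\big)_+ .
$$
Since $w(u(\x))\ge r(\x)$,
\begin{equation}\label{gradbd}
|\nabla u(\x)|\lesssim w(u(\x))^{\alpha/\kappa},\qquad\x\in Q_0 .
\end{equation}
If $w(t)>0$ and $\x$ attains the maximum, then $r(\x)\ge w(t)$ and $[t-w(t),t+w(t)]\subset I_\x$. Hence
\begin{equation}\label{turnbd}
\|\Gamma_*'(t')-\Gamma_*'(t)\|_E\lesssim\big(|t'-t|/w(t)\big)^\alpha,\qquad|t'-t|<w(t).
\end{equation}

\smallskip\noindent\textit{Step 4: the inner function.} Let $u(Q_0)=[t_-,t_+]$. We may assume $t_-<t_+$, since otherwise $F$ is constant on $Q_0$. For $0<\delta\le1$, put
$$
\psi_\delta(t)=\int_{t_-}^t(w+\delta)^{1/b-1},\qquad R=(w\circ u+\delta)^{1/\kappa},\qquad V=R^{-\alpha}\nabla u .
$$
By \eqref{gradbd}, $V$ is bounded on $Q_0$ and $|\nabla R|\le|V|$ almost everywhere. So $R$ is Lipschitz, uniformly in $\delta$. If $\rho=|\x'-\x|\le cR(\x)$ with $c$ small, then
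$$
|V(\x')-V(\x)|\lesssim(\rho/R(\x))^\alpha+\rho/R(\x)\lesssim(\rho/R(\x))^\alpha .
$$
Now $\nabla(\psi_\delta\circ u)=R^{a-\kappa}\nabla u=R^{a-1}V$, and $0<a-1\le\alpha$. By Lemma~\ref{holderlemma}, the functions $\psi_\delta\circ u$, whose minimum is $0$, are bounded in $C^a(Q_0)$ uniformly in $\delta$.

In particular, $\psi_\delta(t_+)$ is bounded. By monotone convergence, $w>0$ almost everywhere on $[t_-,t_+]$, and $\psi_\delta$ converges uniformly there to the strictly increasing function $\psi(t)=\int_{t_-}^tw^{1/b-1}$. Thus $g=\psi\circ u\in C^a(Q_0)$. Extend $\psi$ to $\RR$ by constants. Then $g$ is the uniform limit of a subsequence of $\psi\circ\phi_n\circ p_n$.

\smallskip\noindent\textit{Step 5: the outer function.} Let $\vartheta:g(Q_0)\to[t_-,t_+]$ be the inverse of $\psi$, and put $\Gamma=\Gamma_*\circ\vartheta$ and $S=(w\circ\vartheta)^{1/b}$. Then $F=\Gamma\circ g$ on $Q_0$. Since $\psi$ is absolutely continuous and $w>0$ almost everywhere, a change of variables gives
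$$
\int_{\psi(t)}^{\psi(t')}S^{b-1}=\int_t^{t'}w^{1-1/b}\psi'=t'-t .
$$
So $\vartheta$ is continuously differentiable, with $\vartheta'=S^{b-1}$. On $\{S>0\}$, the function $S$ is locally Lipschitz and $|S'|\le b^{-1}S^{1-b}\vartheta'\le1$ almost everywhere. Being continuous, $S$ is $1$--Lipschitz on all of $g(Q_0)$.

Where $S=0$, we have $\vartheta'=0$, and so $\Gamma'=0$ because $\Gamma_*$ is Lipschitz. Where $S>0$, we have $\Gamma'=S^{b-1}\,\Gamma_*'\circ\vartheta$. If $\rho=|\tau'-\tau|\le S(\tau)/4$, then
$$
|\vartheta(\tau')-\vartheta(\tau)|\le2\rho\,S(\tau)^{b-1}=\frac{2\rho}{S(\tau)}\,w(\vartheta(\tau)).
$$
By \eqref{turnbd}, Lemma~\ref{holderlemma} applies with $R=S$, $V=\Gamma_*'\circ\vartheta$ and $\theta=b-1\le\alpha$. Hence $\Gamma\in C^b$. \qed

\noindent\textit{Proof of Theorem~\ref{regtheo}.} We use induction on the depth, allowing a tree with one node. In that case it suffices to multiply $f$ by a cutoff function.

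Otherwise, let $\T_1,\dots,\T_d$ be the subtrees below the sink, and let $\x^1,\dots,\x^d$ be their inputs. Let $b$ be the exponent at the sink, and put $a=\kappa/b$. The restriction of $\s$ to each $\T_i$ satisfies $1<\Pi\le a$. Choose $Q_0\Subset Q_1\Subset Q$, and denote by $Q_0^i$, $Q_1^i$, $Q^i$ the projections of these cubes to the variables $\x^i$.

Regard $f$ as a $C^\kappa$ map from $Q^i$ to the space $E$ of continuous functions of the remaining variables. Each approximating $\T$--function then has the form $\Gamma_n\circ p_n$, where $p_n$ is a $\T_i$--function. Lemma~\ref{factorlemma} provides $g^i\in C^a(Q_1^i)$, a uniform limit of $\T_i$--functions, such that on $Q_1$ the function $f$ depends on $\x^i$ only through $g^i(\x^i)$. Changing one group of variables at a time, we see that
$$
f=H\big(g^1(\x^1),\dots,g^d(\x^d)\big)\quad\text{on }Q_1
$$
for a function $H$ on the box $\prod_ig^i(Q_1^i)$.

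The norm of $E$ is the uniform norm. So the lemma also shows that $H$ is in $C^b$ in each variable, uniformly in the others. By (F2), $H$ extends to an admissible constituent. The induction hypothesis, with $a$ in place of $\kappa$, represents each $g^i$ on $Q_0^i$. \qed

\subsection{Theorem~\ref{extheo}(b)}

Part (a) is proved in Sub-section~\ref{mainpfsect}. Suppose that $f_\kappa$ has an $\s$--representation on $[-5,5]^q$, and put $s_\ell=\min(s_{v_\ell},2)$. It suffices to prove $s_1\cdots s_n\le\kappa$. Indeed, since $n\ge2$ and all factors exceed $1$, this inequality forces $s_\ell<2$, and hence $s_\ell=s_{v_\ell}$, for every $\ell$.

Restrict each block $\z_\ell$ to a radius of the unit ball, parametrized continuously by $y_\ell=B(\z_\ell)\in[0,1]$. Set all other inputs, except $\x$, equal to $0$. The representation becomes
$$
p_1=P(\x),\qquad p_\ell=H_\ell(p_{\ell-1},y_\ell),\qquad f_\kappa=p_n ,
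$$
where $P\in C^{s_1}$, each $H_\ell$ is continuous, and $H_\ell(\cdot,1)\in C^{s_\ell}$. Let $\Gamma_\ell=H_n(\cdot,0)\circ\cdots\circ H_{\ell+1}(\cdot,0)$, with $\Gamma_n$ the identity. Take the plus sign in \eqref{fdef}. Since $h(t,0)=t$, we have $\Gamma_1\circ P=g_1^2$.

\smallskip\noindent\textit{Step 1: the middle bump shares its levels with an outer bump.} Parametrize one radius of each of the unit balls centered at $3{\bf e}$, $-3{\bf e}$ and $0$ by continuous maps $\x_+$, $\x_-$ and $\x_0$, so that
$$
g_1(\x_\pm(t))=\pm t\quad(0\le t\le2),\qquad g_1(\x_0(t))=t\quad(0\le t\le1).
$$
Each of the three functions $\psi_\iota=P\circ\x_\iota$ satisfies $\Gamma_1(\psi_\iota(t))=t^2$, and is therefore strictly monotone.

The zero set of $g_1$ in $[-5,5]^{d(v_1)}$ is the complement of the three open balls. It is connected because $d(v_1)\ge2$. Its image under $P$ is thus a compact interval $Z$, possibly a point, on which $\Gamma_1=0$. Each $\psi_\iota$ starts in $Z$ and lies outside $Z$ for $t>0$. So it either increases from $\max Z$ or decreases from $\min Z$.

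Two of these functions that move in the same direction agree on their common domain. For instance, suppose that both increase and $\psi_\iota(t)\le\psi_{\iota'}(t)$. Then $\psi_\iota(t)=\psi_{\iota'}(t')$ for some $t'\le t$, and applying $\Gamma_1$ gives $t'=t$.

On the other hand, $\psi_+\ne\psi_-$. To see this, choose $t\in J_2$ with $\lambda_2(t)\ne0$, and take $y_2=1$ and the other $y_\ell$ equal to $0$. Then $f_\kappa$ equals $h(t,1)^2\ne t^2$ at $\x_+(t)$, and it equals $t^2$ at $\x_-(t)$.

Hence $\psi_+$ and $\psi_-$ move in opposite directions, and $\psi_0=\psi_\e$ on $[0,1]$ for one sign $\e$. In particular, $P(0)=\psi_\e(1)$.

\smallskip\noindent\textit{Step 2: every node has a critical point at this level.} For $t\in[0,2]$, put $\phi_1(t)=\psi_\e(t)$ and $\phi_\ell(t)=H_\ell(\phi_{\ell-1}(t),0)$. Then $\Gamma_\ell(\phi_\ell(t))=t^2$, so $\phi_\ell$ is strictly monotone. Let $\tau_\ell=\phi_\ell(1)$ and $h^\e(t,y)=\e h(\e t,y)$. Evaluate $f_\kappa$ at $\x_\e(t)$, with $y_\ell=y$ and the other side variables equal to $0$. This gives
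$$
\Gamma_\ell\big(H_\ell(\phi_{\ell-1}(t),y)\big)=h^\e(t,y)^2\in(0,4),\qquad0<t<2,\quad0\le y\le1 .
$$
As $y$ increases from $0$, the point $H_\ell(\phi_{\ell-1}(t),y)$ starts in the open interval $\phi_\ell((0,2))$. It cannot reach an endpoint, where $\Gamma_\ell$ equals $0$ or $4$. Therefore
$$
H_\ell(\phi_{\ell-1}(t),1)=\phi_\ell(h^\e(t,1)),\qquad0<t<2 .
$$
The map $h^\e(\cdot,1)$ fixes $1$ and is not injective on any neighborhood of $1$. So $H_\ell(\cdot,1)$ sends $\tau_{\ell-1}$ to $\tau_\ell$ and is not injective on any neighborhood of $\tau_{\ell-1}$. Its derivative is continuous, and must vanish at $\tau_{\ell-1}$. Thus
\begin{equation}\label{crit}
|H_\ell(\tau,1)-\tau_\ell|\lesssim|\tau-\tau_{\ell-1}|^{s_\ell},\qquad2\le\ell\le n .
\end{equation}

By Step 1, $P(0)=\tau_1$. For $\x$ near $0$, we therefore have $P(\x)\in\phi_1((0,2))$ and $\Gamma_1(P(\x))=B_\kappa(\x)^2$. So $P=\phi_1\circ B_\kappa$ there, and $P$ has a local extremum at $0$. Hence $|P(\x)-\tau_1|\lesssim|\x|^{s_1}$.

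Finally, take all $y_\ell=1$ and iterate \eqref{crit}. Since $\tau_n=1$, we obtain for small $\x$
$$
|\x|^\kappa\sim1-B_\kappa(\x)^2=|p_n-\tau_n|\lesssim|\x|^{s_1\cdots s_n}.
$$
This proves $s_1\cdots s_n\le\kappa$. \qed

\subsection{Proposition~\ref{gaussprop}}

Let $\Phi(\x)=e^{-|\x|^2}$, so that $\hat\Phi(\xi)=\pi^{d/2}e^{-|\xi|^2/4}$. Fix a smooth radial function $\zeta$ with values in $[0,1]$, equal to $1$ on $|\xi|\le1$ and to $0$ on $|\xi|\ge2$. Let $\sigma_R$ be the Fourier multiplier with symbol $\zeta(\xi/R)$.

(a) By Jackson's inequality, $\|H-\sigma_{m/2}H\|\lesssim m^{-k}\|H\|_{C^k}$. Write $\sigma_{m/2}H=\Phi*a$. Here $\hat a$ is smooth, supported in $|\xi|\le m$, and $O(e^{m^2/4}\|H\|)$. The series
$$
G=m^{-d}\sum_{\n\in\ZZ^d}a(\n/m)\,\Phi(\cdot-\n/m)
$$
converges uniformly. By Poisson summation, $\hat G(\xi)=\hat\Phi(\xi)\sum_\n\hat a(\xi-2\pi m\n)$. Therefore
$$
\|G-\sigma_{m/2}H\|\lesssim m^de^{m^2/4}\|H\|\sum_{\n\ne0}e^{-(2\pi|\n|-1)^2m^2/4}\lesssim e^{-m^2}\|H\| .
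$$
A sufficiently long partial sum of the series is the required network.

(b) Fix a Schwartz function $K$ with $K(0)=1$ and $\hat K$ supported in the unit ball. By the separation of the centers, there is a constant $c_1=c_1(d)$ with $\sum_{j\ne i}|K(c_1m(\x_i-\x_j))|\le1/2$ for every $i$. Define $\Psi$ by $\Psi*\Phi=K(c_1m\,\cdot)$. Its Fourier transform is supported in $|\xi|\le c_1m$, with derivatives up to order $d+1$ of size $e^{O(m^2)}$. Hence $\|\Psi\|_{L^1}\le e^{c_2m^2}$. Evaluating $\Psi*G$ at a center with the largest $|a_i|$ gives
$$
\max_j|a_j|\le2e^{c_2m^2}\|G\| .
$$
For $R\ge1$, the derivatives of $\Phi-\sigma_R\Phi$ up to order $k$ are $O\big(e^{-R^2/8}(1+|\x|)^{-d-1}\big)$, by the decay of $\hat\Phi$ and its derivatives. Also, $\sum_j(1+|\x-\x_j|)^{-d-1}\lesssim m^d$. It follows that
$$
\|G\|_{C^k}\le\|\sigma_RG\|_{C^k}+\|G-\sigma_RG\|_{C^k}\lesssim\big(R^k+m^de^{c_2m^2-R^2/8}\big)\|G\| .
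$$
Take $R$ to be a large constant multiple of $m$. \qed

\subsection{Theorem~\ref{targettheo}}

We use the propagation of errors from \cite{MP}. If the constituents $h_v$ of $f$ have Lipschitz constants at most $\Lambda\ge1$, and $G$ has constituents $G_v$, then induction on the depth gives
\begin{equation}\label{propagation}
\|f-G\|\lesssim\Lambda^{L-1}\max_v\|h_v-G_v\| .
\end{equation}

(a) Choose $F_m\in\T\N_{m,M}$ with $\|f-F_m\|\lesssim m^{-\gamma}$. Proposition~\ref{gaussprop}(b), the chain rule and induction on the depth give $\|F_m\|_{C^k}\lesssim m^{Lk}$ for every $k$. For $k>\kappa$, interpolation between the uniform norm and the $C^k$ norm yields
$$
\|F_{2m}-F_m\|_{C^\kappa}\lesssim m^{-\gamma(1-\kappa/k)+L\kappa}.
$$
The exponent is negative for large $k$. Summing over $m=1,2,4,\dots$ proves that $f\in C^\kappa$.

(b) Choose a non--integer $\beta\in(\gamma/L,\kappa)$ and a path $v_1,\dots,v_L$. Let $W$ be a smooth, compactly supported function of the block $\x$ read by $v_1$, with $\|W\|\le1$ and $W(\x)=x_1$ near $0$. Then $f=|W|^\beta$ is not in $C^\kappa$ near $0$. We show that $f\in\A_\gamma$.

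For $N\ge2$, let $A=\operatorname{arsinh}N$ and $\theta(\tau)=\sinh(A\tau)/N$. The map $\theta$ sends $[-1,1]$ onto itself, and $\|\theta^{-1}\|_{C^k[-1,1]}\lesssim N^k$. The iterate $\Theta$ of $L-1$ copies of $\theta$ has the form $\Theta(\tau)=\tau e^{\omega(\tau)}$, with $\omega\le0$ on $[-1,1]$. The function $\log(\sinh z/z)$ has bounded derivatives of every positive order. Hence each derivative of $\omega$ is bounded on $[-1,1]$ by a constant times a power of $A$. Also, $|\Theta(\tau)|\lesssim A^{L-1}N^{-L}$ for $|\tau|\le2/N$.

Place $\theta^{-1}\circ W$ at $v_1$, place $\theta^{-1}$ at $v_2,\dots,v_{L-1}$, and place $(1-\zeta(N\tau))|\tau|^\beta e^{\beta\omega(\tau)}$ at the sink. Each of these nodes ignores its children off the path, and the nodes off the path output $0$. The resulting function differs from $f$ by $O((A^{L-1}N^{-L})^\beta)$.

After extension by a reflection of order $k$ and a cutoff, the constituents are uniformly bounded, have Lipschitz constants $O(N)$, and have $C^k$ norms $O(N^k)$. For $N\le m$, Proposition~\ref{gaussprop}(a) and \eqref{propagation} give a network with uniformly bounded constituents and error
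$$
O\big((A^{L-1}N^{-L})^\beta+N^{L-1}(N/m)^k\big).
$$
Take $N=m^{1-\eta}$, where $\eta>0$ satisfies $(1-\eta)L\beta>\gamma$, and then take $k$ large. The error is $O(m^{-\gamma})$. \qed

\subsection{Theorems~\ref{maintheo} and \ref{extheo}(a)}\label{mainpfsect}

For Theorem~\ref{maintheo}(a), put $\kappa=\Pi(\s)$. By Theorem~\ref{targettheo}(a), $f\in C^\kappa(\RR^q)$. By definition, $f$ is a uniform limit of $\T$--functions. So Theorem~\ref{regtheo} applies on every cube.

The remaining assertions will follow once we show that $f_2\in\A_\gamma$ for all $\gamma$. Let $h_j$ be obtained from \eqref{hdef} by keeping only $\lambda_1,\dots,\lambda_j$. Let $f^{(j)}$ be defined by \eqref{fdef}, with $\kappa=2$ and $h_j$ in place of $h$. The two recursions agree unless $g_1\in J_i$ for some $i>j$, and in that case both remain in $J_i$. Hence
\begin{equation}\label{trunc}
\|f_2-f^{(j)}\|\le4/N_{j+1}=4\exp(-N_j).
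\end{equation}

Although $f^{(j)}$ contains a fold of width $1/N_j$, it has constituents whose derivatives are bounded by powers of $N_{j-1}=\log N_j$. To find them, we magnify the side containing the last fold and send the middle bump to the other side.

Let $\e=(-1)^j$, and choose the sign $-\e$ in \eqref{fdef}. Let the nodes $v_1,\dots,v_{n-1}$ output $\chi_\e^{-1}(g_\ell)$ instead of $g_\ell$. The map $\chi_\e$ is the identity on the range of $-\e B$, and $U$ and $B$ have disjoint supports. So the new constituent at $v_1$ is
$$
\chi_\e^{-1}\big(\chi(U)-\e B\big)=\chi_{-\e}(U)-\e B .
$$
This is one of two fixed, compactly supported, infinitely differentiable functions. The new constituent at $v_2,\dots,v_{n-1}$ is
$$
\tilde h_j(\tau,y)=\chi_\e^{-1}\big(h_j(\chi_\e(\tau),y)\big),
$$
and the one at the sink is $(\chi_\e\circ\tilde h_j)^2$. We claim that, for every $k\ge1$,
\begin{equation}\label{conjbd}
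\|\tilde h_j\|_{C^k([-3,3]\times[-2,2])}\lesssim N_{j-1}^{2k}.
\end{equation}

We have $\tilde h_j(\tau,y)=\tau$ outside the intervals $\chi_\e^{-1}(J_i)$, $i\le j$, and near their endpoints. If $i$ and $j$ have opposite parity, then $i\le j-1$ and $\chi_\e$ is the identity on $J_i$. There $\tilde h_j=\tau+y\lambda_i(\tau)$, which satisfies the bound.

If they have the same parity, then $\e J_i\subset(1,1+e^{-4})$, so the explicit formula for $\chi_\e$ applies. On $\chi_\e^{-1}(J_i)$, write $\e\tau=1+\sigma$ and $\xi=N_{i-1}-1/\sigma$. Then $\xi\in[0,\log2]$, and
$$
\e\,\tilde h_j(\tau,y)=1+\frac1{N_{i-1}-\log\big(e^\xi+y\lambda(e^\xi)\big)} .
$$
The argument of the logarithm lies in $[1,2]$, and the denominator is at least $4$. So all derivatives with respect to $(\xi,y)$ are bounded independently of $i$. For $k\ge1$, the $k$-th derivative of $\xi$ with respect to $\sigma$ is at most $k!\,N_{i-1}^{k+1}\le k!\,N_{j-1}^{2k}$ in absolute value. The chain rule gives \eqref{conjbd}.

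The outputs of $v_1,\dots,v_{n-1}$ lie in $[-2,2]$, and the outputs of the nodes off the path lie in $[0,1]$. We can therefore multiply the constituents at the non--source nodes by fixed smooth cutoffs without changing $f^{(j)}$ anywhere on $\RR^q$. On the path we take these cutoffs to vanish unless $|\tau|<3$ and $|y|<2$. All constituents are now uniformly bounded and supported in a fixed cube. They have Lipschitz constants $O(N_{j-1}^2)$ and $C^k$ norms $O(N_{j-1}^{2k})$.

Fix an integer $k\ge\gamma+1$, and put $p=2k+2L$. For $m\ge N_0^p$, choose $j$ with $N_{j-1}^p\le m<N_j^p$. By Proposition~\ref{gaussprop}(a), each constituent is within $O(N_{j-1}^{2k}m^{-k})=O(1)$ of a member of $\N_m$. These approximants define $G\in\T\N_{m,M}$, with $M$ independent of $m$. By \eqref{trunc} and \eqref{propagation},
$$
\|f_2-G\|\lesssim\exp(-N_j)+N_{j-1}^pm^{-k}\le\exp(-m^{1/p})+m^{1-k}\lesssim m^{-\gamma}.
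$$
For smaller $m$ we use the zero network. Thus $f_2\in\A_\gamma$ for every $\gamma$.

By Theorem~\ref{targettheo}(a), $f_2$ has bounded derivatives of all orders. Since $f_\kappa=f_2-B(\x)^2+B_\kappa(\x)^2$, Theorem~\ref{extheo}(a) follows. Finally, if $\Pi(\s)>2$, build $f_2$ on a path along which the product of the exponents exceeds $2$. By Theorem~\ref{extheo}(b), it has no $\s$--representation on $[-5,5]^q$. This proves Theorem~\ref{maintheo}(b). The criterion \eqref{sharp} is the case $s_v=s$, for which $\Pi(\s)=s^L$. \qed

\section{Conclusion}\label{conclsect}

For deep networks on a tree, fast convergence at the output shows that the target is smooth and compositional. It gives only limited information about the constituents: the guaranteed exponents multiply to at most $2$ along each path. Thus the approximation classes defined by the output are strictly larger than the classes defined by smooth constituents, for every $\gamma>2^{1/L}$. Gaussians entered the proofs only through Proposition~\ref{gaussprop}, so the same conclusions hold for any shallow approximation scheme with those two properties.

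Two problems are not settled here. For $L<\gamma<2L$, our results place the best common exponent of the constituents between $(\gamma/L)^{1/L}$ and $\min(\gamma/L,2^{1/L})$, without determining it. Also, Lemma~\ref{factorlemma} relies on a group of inputs reaching the sink through one real number. We do not know what structural converse holds for a general directed acyclic graph.

\end{document}
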